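# Stratified Sparse Attention without Vector Concentration: An Elementary Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified Sparse Attention (SSA) approximates softmax attention by keeping a set of heavy tokens and sampling the rest. Joshi et al. bound its error by a dimension-free concentration inequality for vector-valued martingales. We give a short proof of their theorem that uses no martingale and cites no concentration inequality. The key observation is that the error in the numerator is small enough for *every* sample, simply because the sample contains at most $m$ tokens. Only the scalar normalizer needs a probabilistic estimate, and we prove this estimate directly. The resulting bound is at least twice as sharp, and it does not need the theorem's hypothesis on the denominator. The same scalar estimate also recovers the variant stated in terms of the largest value norm.

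## 1 Introduction

A language model decoding over a long context spends much of its time reading cached keys and values. Sparse attention reads only some of them, so one would like a guarantee on the resulting error. Joshi et al. [4] give such a guarantee for SSA. For an explicit quantity $\epsilon_D=\epsilon_D(\delta)$, their main theorem says that if $\epsilon_D<1$, then with probability at least $1-\delta$ the sparse and dense outputs satisfy
$$
\|\widehat{\mathbf o}-\mathbf o\|_2\le \frac{2\epsilon_D}{1-\epsilon_D}\,\|\mathbf V\|_2 .
$$

Their proof has three parts. First, a Doob martingale and a theorem of Pinelis [8, Theorem 3.5] yield a bounded-differences inequality for vectors. Second, this inequality is applied to the denominator and to a centered numerator, each with its own sensitivity calculation. Finally, the two events are intersected and one estimate is divided by the other, which is where $\epsilon_D<1$ is needed. The deepest ingredient is there to handle the numerator. This suggests a question: *does the numerator need a probabilistic argument at all?*

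It does not. Our contributions are the following.

**I. Deterministic Reduction:** A counting argument bounds the output error, for every sample, in terms of the error of the scalar normalizer (Lemma 1).

**II. Elementary Proof:** One scalar Chernoff bound, proved from scratch (Lemma 2), completes the argument.

**III. Sharper Guarantee:** The proof gives $\|\widehat{\mathbf o}-\mathbf o\|_2\le\epsilon_D\|\mathbf V\|_2$ with no condition on $\epsilon_D$ (Theorem 3).

## 2 Related Work

Three lines of work bear on our argument.

**Guarantees for sparse attention:** The only earlier proof of the SSA theorem that we know is the original one [4]. Related estimators have also been analyzed by treating both numerator and denominator probabilistically. Li [6] uses scalar and Hilbert-space Bernstein inequalities for independent threshold sampling, and Zharkov et al. [10] use Chebyshev's inequality twice for priority sampling. For truncation without reweighting, a deterministic bound in terms of $\|\mathbf V\|_2$ and the discarded mass appears in [5].

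We reuse two elementary facts and prove both below. One is the bound on the corrected weights [4, Lemma 1]. The other is the standard error identity for a ratio estimator, stated for attention in [6, Lemma 1]. Our contribution is the observation that these facts and the sample budget control the numerator deterministically.

**Occupancy and negative dependence:** The SSA indicators record which bins are occupied after $m$ independent throws. Chernoff bounds for such indicators are classical; see Dubhashi and Ranjan [2], Janson [3], and McAllester and Ortiz [7]. Lemma 2 is a bound of this kind, and we claim no novelty for it. Its proof uses the familiar coupling that empties one bin and rethrows its balls, as in Barbour, Holst and Janson [1].

**From scalars to vectors:** For the supplementary Remark 6, we write each vector as a Gaussian average involving a half-space indicator. This device comes from proofs of Grothendieck's inequality, such as that of Rietz [9]. The main theorem does not use it.

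## 3 Background and Motivation

### 3.1 Stratified Sparse Attention

Fix a query, and let $\mathbf a=(a_1,\dots,a_N)$ be its softmax weights, so that $a_i>0$ and $\sum_i a_i=1$. Let $\mathbf V\in\mathbb R^{N\times d}$ have rows $\mathbf v_1,\dots,\mathbf v_N$ and spectral norm $\|\mathbf V\|_2$. Dense attention returns $\mathbf o=\mathbf V^\top\mathbf a$.

**Allocation:** SSA takes positive proxy probabilities $q_i$ and an integer budget $1\le k<N$. It chooses $\lambda$ with $\sum_i\min\{1,\lambda q_i\}=k$ and sets
$$
\mathcal H=\{i:\lambda q_i\ge1\},\qquad \mathcal R=[N]\setminus\mathcal H,\qquad m=k-|\mathcal H|,\qquad p_i=\frac{q_i}{\sum_{j\in\mathcal R}q_j}\quad(i\in\mathcal R).
$$
Since $k<N$, the set $\mathcal R$ is nonempty. The budget equation gives $m=\lambda\sum_{j\in\mathcal R}q_j$. Hence $m\ge1$, and $mp_i=\lambda q_i<1$ for $i\in\mathcal R$.

**Sampling:** SSA makes $m$ independent draws from $\mathbf p$. Let $Z_i=1$ if token $i$ lies in $\mathcal H$ or is drawn at least once, and let $Z_i=0$ otherwise. Its mean $\pi_i=\mathbb E Z_i$ equals $1$ on $\mathcal H$ and $1-(1-p_i)^m$ on $\mathcal R$. The output is
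$$
\widehat{\mathbf o}=\frac{\sum_i (a_iZ_i/\pi_i)\,\mathbf v_i}{\sum_i a_iZ_i/\pi_i}. \tag{1}
$$
The $m$ draws hit at most $m$ tokens. This fact and its expectation read
$$
\sum_{i\in\mathcal R}Z_i\le m,\qquad \sum_{i\in\mathcal R}\pi_i\le m. \tag{2}
$$

### 3.2 Parameters of the Guarantee

Following [4], put
$$
A_{\mathcal R}=\sum_{i\in\mathcal R}a_i,\qquad \rho=\max_{i\in\mathcal R}\frac{a_i}{A_{\mathcal R}\,p_i},\qquad c=\max_{i\in\mathcal R}mp_i,\qquad \kappa(c)=\frac{1-e^{-c}}{c},\qquad \beta=\frac{A_{\mathcal R}\rho}{\kappa(c)\,m}.
$$
For $\delta\in(0,1)$, with natural logarithms, put
$$
\epsilon_D(\delta)=\frac{2\sqrt2\,A_{\mathcal R}\rho}{\kappa(c)}\sqrt{\frac{\log(4/\delta)}{m}}=\beta\sqrt{8m\log(4/\delta)}.
$$

## 4 Introducing the Scalar Analysis

### 4.1 Reduction to the Normalizer

We measure the error of each corrected weight in units of $\beta$. Define
$$
b_i=\frac{a_i}{\beta\pi_i},\qquad x_i=b_i(Z_i-\pi_i),\qquad X=\sum_i x_i .
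$$
Then $x_i=0$ on $\mathcal H$, and $a_iZ_i/\pi_i=a_i+\beta x_i$ for every $i$. In particular, the denominator of eq. (1) is $1+\beta X$. The first lemma says that $X$ is the only random quantity we have to control.

**Lemma 1.** *We have $0<b_i\le1$ for all $i\in\mathcal R$, and every outcome of the sampling satisfies*
$$
\|\widehat{\mathbf o}-\mathbf o\|_2\le\beta\bigl(\sqrt{2m}+|X|\bigr)\|\mathbf V\|_2 .
$$

### 4.2 Theoretical Guarantees

The second lemma shows that sums such as $X$ are sub-Gaussian.

**Lemma 2.** *Let $Y=\sum_{i\in\mathcal R}r_i(Z_i-\pi_i)$ with fixed coefficients $r_i\in[0,1]$. Then $\mathbb E e^{tY}\le e^{mt^2}$ for all $t\in\mathbb R$.*

Together, the two lemmas give the main result.

**Theorem 3.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\widehat{\mathbf o}-\mathbf o\|_2\le\epsilon_D(\delta)\,\|\mathbf V\|_2 .
$$
*In particular, when $\epsilon_D(\delta)<1$, the conclusion of [4, Theorem 2] holds on the same event:*
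$$
\|\widehat{\mathbf o}-\mathbf o\|_2\le\frac{4\sqrt2\,A_{\mathcal R}\rho}{\kappa(c)\bigl(1-\epsilon_D(\delta)\bigr)}\sqrt{\frac{\log(4/\delta)}{m}}\;\|\mathbf V\|_2 .
$$

This also removes the factor $(2+\varepsilon)^2$ from the sample size in [4, Corollary 3].

**Corollary 4.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. If $m\ge21A_{\mathcal R}^2\rho^2\varepsilon^{-2}\log(4/\delta)$, then $\|\widehat{\mathbf o}-\mathbf o\|_2\le\varepsilon\|\mathbf V\|_2$ with probability at least $1-\delta$.*

**Remark 5.** The proof never needs a quantitative lower bound on the random denominator. However small the denominator is, $\widehat{\mathbf o}$ remains a convex combination of the values. This is why the hypothesis $\epsilon_D(\delta)<1$ disappears.

**Remark 6.** Joshi et al. note after their theorem that $\|\mathbf V\|_2$ may be replaced by $\max_i\|\mathbf v_i\|_2$ [4, Remark 5]. Lemma 2 suffices for this as well. We show in Appendix A.5 that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
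$$
\|\widehat{\mathbf o}-\mathbf o\|_2\le2\epsilon_D(\delta)\max_i\|\mathbf v_i\|_2 . \tag{3}
$$
This implies that variant of their theorem and of their corollary, with their constants.

## 5 Conclusion

The SSA error bound follows from a count of the sampled tokens and one scalar Chernoff bound. The count handles the numerator for every sample, and the convexity of attention removes the need to bound the denominator from below. Apart from the bound on the corrected weights, the reduction uses only that at most $m$ residual tokens are selected. It therefore applies to any other sampler with these two properties, leaving only a scalar tail bound to be checked.

## A Appendix

Sections A.1–A.3 contain the whole proof of the main theorem.

### A.1 Proof of Lemma 1

Let $i\in\mathcal R$. Concavity of $y\mapsto1-e^{-y}$ on $[0,c]$ gives $\pi_i\ge1-e^{-mp_i}\ge\kappa(c)mp_i$. Therefore $\beta\pi_i\ge A_{\mathcal R}\rho\,p_i\ge a_i$, that is, $b_i\le1$.

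It follows that $|x_i|\le|Z_i-\pi_i|\le1$, so eq. (2) gives
$$
\|\mathbf x\|_2^2\le\sum_{i\in\mathcal R}(Z_i+\pi_i)\le2m .
$$
Eq. (1) says that $(1+\beta X)\,\widehat{\mathbf o}=\mathbf o+\beta\mathbf V^\top\mathbf x$, or equivalently
$$
\widehat{\mathbf o}-\mathbf o=\beta\bigl(\mathbf V^\top\mathbf x-X\,\widehat{\mathbf o}\bigr). \tag{4}
$$
Here $\|\mathbf V^\top\mathbf x\|_2\le\sqrt{2m}\,\|\mathbf V\|_2$. Also $\|\widehat{\mathbf o}\|_2\le\max_i\|\mathbf v_i\|_2\le\|\mathbf V\|_2$, because $\widehat{\mathbf o}$ is a convex combination of the rows of $\mathbf V$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

By eq. (2), $Y$ is a difference of two numbers in $[0,m]$. So $|Y|\le m$, which settles the case $|t|\ge1$. If $|\mathcal R|=1$, then $Y=0$. Assume now that $|t|<1$ and $|\mathcal R|\ge2$.

Fix $i\in\mathcal R$ and put
$$
G=\exp\Bigl(t\sum_{j\in\mathcal R,\ j<i}r_jZ_j\Bigr),\qquad \gamma=e^{tr_i}-1 .
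$$
Redraw each draw that equals $i$, independently, until it differs from $i$. The new sample has the law of the original one conditioned on $Z_i=0$, and no $Z_j$ with $j\ne i$ has decreased. Thus $G$ can only rise when $t\ge0$, in which case $\gamma\ge0$. It can only fall when $t\le0$, in which case $\gamma\le0$. In both cases,
$$
\gamma\,\mathbb E[G\mid Z_i=0]\ge\gamma\,\mathbb EG .
$$
Since $e^{tr_iZ_i}=1+\gamma-\gamma(1-Z_i)$, we obtain
$$
\mathbb E\bigl[Ge^{tr_iZ_i}\bigr]
=(1+\gamma)\,\mathbb EG-(1-\pi_i)\,\gamma\,\mathbb E[G\mid Z_i=0]
\le(1+\pi_i\gamma)\,\mathbb EG
\le e^{\pi_i(tr_i+t^2)}\,\mathbb EG .
$$
The last step uses $1+y\le e^y$, together with $e^y-1\le y+y^2$ for $|y|\le1$. Applying this to each $i\in\mathcal R$ in turn gives $\mathbb Ee^{tY}\le\exp\bigl(t^2\sum_{i\in\mathcal R}\pi_i\bigr)\le e^{mt^2}$. ∎

### A.3 Proof of Theorem 3

Apply Lemma 2 with $r_i=b_i$. For $s>0$, Markov's inequality with $t=\pm s/(2m)$ gives $\Pr(|X|\ge s)\le2e^{-s^2/(4m)}$. Hence $X^2\le4m\log(2/\delta)$ with probability at least $1-\delta$. On this event,
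$$
\bigl(\sqrt{2m}+|X|\bigr)^2\le4m+2X^2\le8m\Bigl(\tfrac12+\log\tfrac2\delta\Bigr)\le8m\log\tfrac4\delta ,
$$
so Lemma 1 gives the first bound. The second follows because $\epsilon_D\le2\epsilon_D/(1-\epsilon_D)$ when $\epsilon_D<1$. ∎

### A.4 Proof of Corollary 4

The function $\kappa$ is decreasing and $c<1$, so $\kappa(c)^2>(1-e^{-1})^2>8/21$. The assumption on $m$ then gives $\epsilon_D(\delta)^2\le8\varepsilon^2/(21\kappa(c)^2)\le\varepsilon^2$. Apply Theorem 3. ∎

### A.5 Proof of Remark 6

The case $\mathbf V=0$ is trivial, so scale the values to have $\max_i\|\mathbf v_i\|_2=1$. Let $\mathbf g\sim\mathcal N(0,I_d)$ be independent of the sample, and put
$$
f_i=\|\mathbf v_i\|_2\,\mathbf 1\{\langle\mathbf g,\mathbf v_i\rangle>0\}\in[0,1].
$$
Splitting $\mathbf g$ into its components along and orthogonal to $\mathbf v_i$ shows that $\mathbf v_i=\sqrt{2\pi}\,\mathbb E_{\mathbf g}[f_i\,\mathbf g]$. Let $\theta\in[0,1]$ be the weighted average in eq. (1) with $f_i$ in place of $\mathbf v_i$. By linearity, $\widehat{\mathbf o}=\sqrt{2\pi}\,\mathbb E_{\mathbf g}[\theta\,\mathbf g]$, so eq. (4) becomes
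$$
\widehat{\mathbf o}-\mathbf o=\beta\sqrt{2\pi}\;\mathbb E_{\mathbf g}[W\mathbf g],\qquad W=\sum_ix_i(f_i-\theta)=(1-\theta)Y_1-\theta Y_2 ,
$$
where $Y_1=\sum_if_ix_i$ and $Y_2=\sum_i(1-f_i)x_i$.

For a unit vector $\mathbf u$, Cauchy–Schwarz gives $\mathbb E_{\mathbf g}[W\langle\mathbf g,\mathbf u\rangle]\le(\mathbb E_{\mathbf g}W^2)^{1/2}$. Also $W^2\le\max(Y_1^2,Y_2^2)$. With $\alpha=\pi/(16m)$, we conclude that
$$
T:=\frac{\|\widehat{\mathbf o}-\mathbf o\|_2^2}{32m\beta^2}\le\alpha\,\mathbb E_{\mathbf g}\max(Y_1^2,Y_2^2).
$$

For fixed $\mathbf g$, Lemma 2 applies to both $Y_1$ and $Y_2$. With an independent $\xi\sim\mathcal N(0,1)$, it gives
$$
\mathbb E\bigl[e^{\alpha Y_j^2}\mid\mathbf g\bigr]=\mathbb E\bigl[e^{\sqrt{2\alpha}\,\xi Y_j}\mid\mathbf g\bigr]\le\mathbb E\,e^{2\alpha m\xi^2}=(1-\pi/4)^{-1/2}<\tfrac52\qquad(j=1,2).
$$
Now use Jensen's inequality and the bound $e^{\max(y,z)}\le e^y+e^z-1$ for $y,z\ge0$:
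$$
\mathbb Ee^T\le\mathbb Ee^{\alpha Y_1^2}+\mathbb Ee^{\alpha Y_2^2}-1<4 .
$$
By Markov's inequality, $T\le\log(4/\delta)$ with probability at least $1-\delta$. This is eq. (3).

Finally, the sample size $m\ge21A_{\mathcal R}^2\rho^2(2+\varepsilon)^2\varepsilon^{-2}\log(4/\delta)$ of [4, Corollary 3] gives $2\epsilon_D(\delta)\le\varepsilon$, by the computation in Section A.4. ∎
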